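# Learning Multiclass Priors from Short Tasks: Sharp Length Generalization and a Threshold at Twice the DS Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learners and in-context learners see a few examples from each of many tasks, and are then used on longer tasks. For binary classes, Yang, Hanneke and Carbonell showed that the task prior can be learned once the task length reaches the VC dimension. We settle the multiclass version of this problem. For countable label sets, a bounded task length suffices if and only if the Daniely–Shalev-Shwartz (DS) dimension $d$ is finite, and the worst-case length is exactly $2d$. If two priors generate tasks of length $m\ge 2d$ within total variation $\Delta$, then they generate tasks of any length $k\ge m$ within $\Delta\binom{k}{2d}/\binom{m}{2d}$. This constant is optimal for every $d$, $m$ and $k$. With $K$ labels, choosing between two priors takes $O(1)$ tasks of length $2d$, $\Theta(K^2)$ tasks of length $2d-1$, and exponentially many tasks of length below $\lfloor 3d/2\rfloor$, in the worst case. Countability is necessary: we construct a real-valued class of DS dimension one for which no task length suffices, and which no Borel learner can PAC learn.

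## 1 Introduction

Learning a prior from related tasks underlies hierarchical Bayesian transfer (Baxter, 1997), prior-fitted networks (Müller et al., 2022) and the Bayesian account of in-context learning (Xie et al., 2022). In these settings tasks are plentiful, but each task is short. The learner sees $m$ labeled examples from each of many random target functions, and must later handle tasks with $k>m$ examples. Collecting more tasks only reveals the law of $m$ examples more accurately. *When does this law control the law of $k$ examples?*

For binary labels, Yang et al. (2013) proved that it is enough for $m$ to equal the VC dimension, and that fewer examples can fail. For general label sets the question has, to our knowledge, remained open. One can number the labels and apply the real-valued extension of Yang et al. (2015). That extension uses as many examples as the pseudo-dimension, which can be infinite for classes that are easy to learn. A more natural candidate is the DS dimension (Daniely and Shalev-Shwartz, 2014), which characterizes multiclass PAC learning (Brukhim et al., 2022).

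We show that the DS dimension $d$ is the right parameter for countable label sets, and that the right task length is $2d$. The upper bound has two steps. We first bound the mass that a signed measure on the class loses when one example is hidden. We then use duality to estimate probabilities of long tasks, without bias, from short ones. The lower bounds show that identifiability is a poor guide when there are many labels: $d$ examples identify the prior over any finite label set, but can require exponentially many tasks.

### 1.1 Main Contributions

- **Sharp length generalization:** We find the exact worst-case factor by which total variation grows from length $m\ge2d$ to length $k$ (Theorem 3.1). It does not depend on the number of labels or the input distribution, and it yields finite-sample guarantees (Theorem 3.2).
- **Characterization:** For every class with countably many labels, the least sufficient task length lies in $(d/2,2d]$. The value $2d$ is attained for each $d$ (Theorem 3.3).
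- **Cost of shorter tasks:** Dropping one example below the threshold costs a factor of order $K^2$ in the number of tasks. Below $\lfloor3d/2\rfloor$ the cost is at least exponential in $K$ (Theorem 3.4). We do not determine its order at the lengths in between.
- **Uncountable label sets:** A compact class of DS dimension one can defeat every task length and every Borel learner (Theorem 3.5).

### 1.2 Related Work

The relevant literature falls into three groups.

- **Learning from short tasks:** The closest work is that of Yang et al. (2013, 2015). They prove consistency for totally bounded families of priors on VC classes, rates for smooth priors on VC classes, and consistency under finite pseudo-dimension. Aliakbarpour et al. (2024) learn a shared representation from few binary examples per task. Cannella et al. (2026) study length generalization of pretrained estimators in Poisson empirical Bayes.
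- **Multiclass combinatorics:** Hanneke et al. (2026) showed that functions of $d$ coordinates span all functions on a finite class of DS dimension $d$. Pabbaraju (2026) deduced that its one-inclusion density is at most $d$. These are our Lemmas 4.1 and 4.2, the second with a small refinement, and we include their short proofs. The view of pseudo-cubes as colored simplicial complexes, which guides one of our constructions, is from Brukhim et al. (2022).
- **Recovering measures from marginals:** Bounds on a signed measure in terms of its marginals occur in the theory of linear superpositions (Sternfeld, 1986). Long alternating paths are a classical obstruction there, and our path construction is of this kind. Our uncountable example adapts the power series argument of Magnus (1935) for free groups.

### 1.3 Organization

Section 2 defines the problem and the estimator, and Section 3 states the results. Section 4 gives the key lemmas and proves the main upper bounds. Sections 5–7 discuss consequences and remaining questions. The appendices contain all other proofs.

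## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the total variation norm of a signed measure, which is the $\ell_1$ norm on a countable set. For $\sigma\in\ell_1(\mathcal Y^n)$, let $\sigma_B$ be its marginal on $B\subset[n]$, and let $\sigma_{-i}=\sigma_{[n]\setminus\{i\}}$. For $W\subset\mathcal Y^n$, the projection deleting coordinate $i$ is $W_{-i}$. A *line in direction $i$* is a fiber of this projection. An *$r$-junta* is a function of at most $r$ coordinates.

Let $\mathcal X$ be a measurable space with measurable singletons. Let $\mathcal H\subset\mathcal Y^{\mathcal X}$ carry a $\sigma$-algebra for which $(h,x)\mapsto h(x)$ is measurable. Given a known input distribution $D$ and an unknown prior $\pi$ on $\mathcal H$, a *task of length $m$* is generated by

$$h\sim\pi,\qquad x_1,\dots,x_m\overset{\text{i.i.d.}}{\sim}D\ \text{ independently of }h,\qquad Z=\big((x_i,h(x_i))\big)_{i\le m}.$$

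Denote its law by $P^m_\pi$, and extend this notation linearly to finite signed measures on $\mathcal H$. The distance

$$\Delta_m(\pi,\pi')=\tfrac12\|P^m_\pi-P^m_{\pi'}\|$$

is nondecreasing in $m$. We observe $T$ independent tasks of length $m$, and want a prior $\hat\pi$ for which $\Delta_k(\hat\pi,\pi)$ is small.

This also controls prediction. Suppose that a rule $f$ predicts the $k$th label of a task from the rest of the task. Let $\mathcal E_k(f,\pi)$ be its error probability minus that of the Bayes rule $f_\pi$. Changing the prior changes every error probability by at most $\Delta_k$, so

$$\mathcal E_k(f_{\hat\pi},\pi)\le2\Delta_k(\hat\pi,\pi).\tag{1}$$

We call $\mathcal H$ *learnable from tasks of length $m$* if, for all $M$, $k$ and $\varepsilon>0$, there is a $T$ with the following property. For every $D$ and every list of $M$ priors, some estimator using $T$ tasks satisfies $\mathbb E\Delta_k(\hat\pi,\pi)\le\varepsilon$ for each $\pi$ in the list. Let $m^*(\mathcal H)$ be the least such $m$, or $\infty$ if there is none.

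A *pseudo-cube of dimension $n$* is a nonempty finite set $W\subset\mathcal Y^n$ such that, for every $w\in W$ and $i\in[n]$, some $w'\in W$ differs from $w$ exactly in coordinate $i$. The *DS dimension* of $\mathcal H$ is the supremum of the $n$ for which some restriction $\mathcal H|_x$, $x\in\mathcal X^n$, contains such a set. For binary labels it equals the VC dimension.

### 2.1 Minimum Distance Algorithm

Say that $\mathcal H$ *extrapolates from $m$ to $k$ with constant $\Lambda$* if

$$\|P^k_\sigma\|\le\Lambda\|P^m_\sigma\|\quad\text{for every $D$ and every finite signed measure $\sigma$ on $\mathcal H$.}\tag{2}$$

For countable $\mathcal Y$, Lemma 4.4 turns (2) into unbiased estimators. Each event $A$ concerning a task of length $k$ has a function $\phi_A$ of a task of length $m$ such that

$$|\phi_A|\le\Lambda,\qquad \int\phi_A\,dP^m_\pi=P^k_\pi(A)\quad\text{for every prior }\pi.\tag{3}$$

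We insert these functions into the minimum distance method of Yatracos (1985).

**Algorithm 1: Minimum distance from short tasks**

1. Input: candidate priors $\pi_1,\dots,\pi_M$ and tasks $Z_1,\dots,Z_T$ of length $m$.
2. Let $A_{ij}$ be the set where the density of $P^k_{\pi_i}$ exceeds that of $P^k_{\pi_j}$.
3. Compute $u_{ij}=T^{-1}\sum_t\phi_{A_{ij}}(Z_t)$.
4. Output a candidate $\hat\pi$ minimizing $\max_{i,j}|P^k_{\hat\pi}(A_{ij})-u_{ij}|$.

Our guarantees concern the number of tasks. We make no claim about running time.

## 3 Theoretical Guarantees

We consider countable, finite and uncountable label sets in turn. The positive results use the following assumption.

**Assumption 3.1 (Countable labels and finite dimension).** The label set $\mathcal Y$ is countable, and $\mathcal H$ has DS dimension $d$ with $1\le d<\infty$.

**Remark 3.1 (Justification for Assumption 3.1).** Theorems 3.3 and 3.5 show that neither condition can be dropped. The priors need not be smooth or discrete.

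### 3.1 Countable Label Sets

**Theorem 3.1 (Sharp length generalization).** Let $k\ge m\ge2d$.

1. Under Assumption 3.1, $\mathcal H$ extrapolates from $m$ to $k$ with constant $\Lambda=\binom{k}{2d}/\binom{m}{2d}$. In particular, all priors satisfy
$$\Delta_k(\pi,\pi')\le\frac{\binom{k}{2d}}{\binom{m}{2d}}\,\Delta_m(\pi,\pi').\tag{4}$$
2. For each $d\ge1$ there is a class $\mathcal H_d$ of DS dimension $d$, with $2d+1$ inputs and integer labels, for which the constant in (4) cannot be reduced for any $m$ and $k$.

**Theorem 3.2 (Number of tasks).** Suppose that Assumption 3.1 and (2) hold.

1. For every prior $\pi$ on $\mathcal H$, whether or not it is a candidate, Algorithm 1 satisfies
$$\mathbb E\Delta_k(\hat\pi,\pi)\le3\min_j\Delta_k(\pi_j,\pi)+2\Lambda\sqrt{\frac{2\log(2M^2)}{T}}.$$
2. If $|\mathcal Y|=K<\infty$ and $0<\varepsilon<1$, the candidates can be chosen so that $\min_j\Delta_k(\pi_j,\pi)\le2\varepsilon$ for every $\pi$, and
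$$\log M\le\Big(C\,\frac{Kk}{\varepsilon}\log\frac{Kk}{\varepsilon}\Big)^d\log\frac3\varepsilon .$$

Here $C$ is an absolute constant.

**Remark 3.2.** For fixed $d$, $k\ge2d$ and small $\varepsilon$, an arbitrary prior is therefore learned from $O((K\log K)^d)$ tasks of length $2d$. The power $K^d$ is necessary. For the class $[K]^d$, the problem includes estimating an arbitrary distribution on $K^d$ points.

**Theorem 3.3 (Characterization).** Let $\mathcal Y$ be countable. If the DS dimension of $\mathcal H$ is infinite, then $m^*(\mathcal H)=\infty$. Under Assumption 3.1,

$$d/2<m^*(\mathcal H)\le2d,$$

and $m^*(\mathcal H_d)=2d$ for every $d\geq 1$.

**Remark 3.3 (Comparison with the pseudo-dimension).** For finite $A\subset\mathbb N$, let $h_A(x)=A$ if $x\in A$, and $h_A(x)=*$ otherwise (see Daniely and Shalev-Shwartz, 2014). Any label other than $*$ identifies the function, so $d=1$ and two examples per task suffice. Under any numbering of the labels, at least half of the subsets of $[n]$ lie on one side of $*$. Sauer's lemma then shows that the pseudo-dimension is infinite, so the result of Yang et al. (2015) gives no finite task length.

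### 3.2 Finite Label Sets

Let $T^*$ be the number of tasks of length $m$ needed to ensure $\mathbb E\Delta_k(\hat\pi,\pi)\le\varepsilon$ when $\pi$ is one of *two known priors*. We take the worst case over the two priors, the input distribution, and classes with $K$ labels and DS dimension at most $d$.

**Theorem 3.4 (Cost of shorter tasks).** Fix $d\ge1$, $k\ge2d$ and $0<\varepsilon<(2d+1)^{-k}/8$. As $K\to\infty$, we have the following bounds, with constants depending on $d$, $k$ and $\varepsilon$.

| Task length | Number of tasks $T^*$ |
|---|---|
| $m\ge2d$ | $O(1)$ |
| $m=2d-1$ | $\Theta(K^2)$ |
| $d\le m<\lfloor3d/2\rfloor$ | $\Omega(2^{K/8})$, and at most $\exp(O(K^{2d}\log K))$ |
| $m<d$ | $\infty$ |

The same bounds hold for learning a prediction rule with expected excess risk at most $\varepsilon$.

**Remark 3.4.** The table covers every task length when $d\le2$. For $d=2$, tasks of lengths two, three and four need exponentially many, quadratically many and boundedly many tasks, respectively.

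### 3.3 Uncountable Label Sets

**Theorem 3.5 (Failure for real labels).** There is a compact class $\mathcal H\subset[0,1]^{\mathbb N}$ of DS dimension one with the following properties.

1. For every $m$, there are an input distribution and two priors such that $\Delta_m=0$, while $\Delta_k\to1$ as $k\to\infty$.
2. Let $D$ be uniform on $[N]$. For every Borel learner using $n$ examples, some $h\in\mathcal H$ forces expected classification error at least $1-n/N$.

**Remark 3.5.** Part 2 is consistent with the theorem of Brukhim et al. (2022), which does not require the learner to be measurable in the labels. It shows that their characterization fails for uncountable label sets once Borel measurability is required.

## 4 Proof Sketch

The difference of two priors is a signed measure, and hiding a label can make its positive and negative parts cancel. The upper bounds control this cancellation in three steps.

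- A class of small DS dimension loses few points, on average, when one coordinate is deleted (Lemmas 4.1 and 4.2).
- On each line, the canceled mass is at most twice the mass outside its heaviest point. Applying the first step to level sets gives Lemma 4.3. This is where $d$ becomes $2d$.
- Iterating proves (2), and duality gives (3) (Lemma 4.4).

The lower bounds construct classes on which the cancellation is almost complete. They are proved in Appendix A.

### 4.1 Key Lemmas

The following lemmas are proved in Appendix B.

**Lemma 4.1 (Spanning; Hanneke et al., 2026).** If a finite set $W\subset\mathcal Y^n$ has DS dimension at most $d$, then the $d$-juntas span $\mathbb R^W$.

**Lemma 4.2 (Density; refining Pabbaraju, 2026).** Suppose that $W\subset\mathcal Y^n$ uses at most $K$ labels and that the $r$-juntas span $\mathbb R^W$, where $r\ge1$. Then

$$\sum_{i=1}^n\big(|W|-|W_{-i}|\big)\le\Big(r-\frac1{nK}\Big)|W|.$$

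**Lemma 4.3 (Limited cancellation).** Suppose that the support of $\sigma\in\ell_1(\mathcal Y^n)$ has DS dimension at most $d$, where $d\ge1$. Then

$$\sum_{i=1}^n\|\sigma_{-i}\|\ge(n-2d)\|\sigma\|.$$

If $|\mathcal Y|=K$, the factor $n-2d$ can be replaced by $n-2d+2/(nK)$.

**Lemma 4.4 (Unbiased extrapolation).** If $\mathcal Y$ is countable and (2) holds, then for each $D$ and each event $A$ there is a measurable $\phi_A$ satisfying (3).

### 4.2 Proof of the First Part of Theorem 3.1

Let $\sigma$ be a finite signed measure on $\mathcal H$. For $x\in\mathcal X^n$, let $\sigma^x$ be its image under $h\mapsto(h(x_1),\dots,h(x_n))$. Then

$$\|P^n_\sigma\|=\mathbb E_{x\sim D^n}\|\sigma^x\|.$$

The support of $\sigma^x$ lies in $\mathcal H|_x$, so it has DS dimension at most $d$. Moreover, $(\sigma^x)_{-i}=\sigma^{x_{-i}}$ and $x_{-i}\sim D^{n-1}$. Taking expectations in Lemma 4.3 gives

$$n\|P^{n-1}_\sigma\|\ge(n-2d)\|P^n_\sigma\|.\tag{5}$$

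For $n>2d$, we have $n/(n-2d)=\binom n{2d}/\binom{n-1}{2d}$. Applying (5) for $n=m+1,\dots,k$ proves the claim. ∎

### 4.3 Proof of the First Part of Theorem 3.2

Let $\xi=\max_{i,j}|u_{ij}-P^k_\pi(A_{ij})|$. By (3) and Hoeffding's lemma, each difference is centered and sub-Gaussian with variance proxy $\Lambda^2/T$. Therefore

$$\mathbb E\xi\le\Lambda\sqrt{2\log(2M^2)/T}.$$

Let $\pi_*$ be a best candidate, and put $b=\Delta_k(\pi_*,\pi)$. Its score in step 4 is at most $b+\xi$, so the same is true of $\hat\pi$. One of the sets $A_{ij}$ attains the distance between these two candidates. Hence $\Delta_k(\hat\pi,\pi_*)\le2(b+\xi)$ and $\Delta_k(\hat\pi,\pi)\le3b+2\xi$. ∎

## 5 Practical Considerations

### 5.1 Training with Log Loss

Suppose that a model predicts each label using the posterior of a prior $\hat\pi$ on $\mathcal H$. Its expected excess log loss, summed over $m\ge2d$ positions, is $\delta=\mathrm{KL}(P^m_\pi\|P^m_{\hat\pi})$. Pinsker's inequality, (1) and (4) give

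$$\mathcal E_k(f_{\hat\pi},\pi)\le\sqrt{2\delta}\,\binom{k}{2d}\Big/\binom{m}{2d}.$$

This holds however $\hat\pi$ was trained. It does require the model to be a mixture over $\mathcal H$.

### 5.2 Label Noise

Suppose that each training label is independently kept with known probability $\gamma>0$, and otherwise replaced by a draw from a known distribution $q$. On $\ell_1(\mathcal Y)$, this channel has the inverse $\tau\mapsto(\tau-(1-\gamma)\tau(\mathcal Y)q)/\gamma$, whose norm is at most $2/\gamma$. Apply the inverse to each coordinate. Inequality (2), and hence Theorem 3.2, then holds for noisy tasks of length $2d$ with $\Lambda=(2/\gamma)^{2d}\binom k{2d}$.

## 6 Open Problems

1. For $\lfloor3d/2\rfloor\le m\le2d-2$, monotonicity in $m$ gives only the bounds $\Omega(K^2)$ and $\exp(O(K^{2d}\log K))$ on $T^*$. We do not know where its growth becomes polynomial.
2. Theorem 3.2 uses a number of tasks proportional to $\Lambda^2$. The constant $\Lambda$ in (4) is exact, but we do not know whether the resulting dependence of the number of tasks on $k/m$ is optimal.
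3. Theorem 3.5 leaves open which dimension characterizes the problem for uncountable label sets.

## 7 Conclusion

For countable label sets, priors can be learned from tasks of bounded length exactly when the DS dimension is finite. The worst-case length is twice that dimension, and from this length onward errors grow by at most an explicit and optimal ratio of binomial coefficients. Shorter tasks may still identify the prior, but the number of tasks can then grow exponentially with the number of labels.

## Appendix A: Proofs of the Remaining Theorems

### A.1 Lower Bound Constructions

We use the squared Hellinger distance $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It does not increase under measurable maps, is subadditive on products, and satisfies

$$\tfrac14\|P-Q\|^2\le\mathsf H^2(P,Q)\le\|P-Q\|.$$

A *gadget* on $n$ inputs is a finite subset of $\mathcal Y^n$ carrying two priors $\pi^+$ and $\pi^-$ with disjoint supports. It must have a *pivot* $i_0$ such that $\pi^+_{-i_0}=\pi^-_{-i_0}$ and, under each prior, the other labels determine the label at $i_0$. Its *leak* is

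$$\eta=\max_i\mathsf H^2(\pi^+_{-i},\pi^-_{-i}).$$

When sampling tasks, we add one dummy input on which all functions agree. This does not change the DS dimension. The next three lemmas are proved in Appendix B.

**Lemma A.1 (Three gadgets).** For all integers $K\ge2$ and $J\ge0$, the following gadgets exist.

| Gadget | Inputs | DS dimension | Labels | Leak |
|---|---|---|---|---|
| Bit | 1 | 1 | 2 | $0$ |
| Path | 2 | 1 | $K$ | $\le16/K^2$ |
| Telescope | 3 | 2 | $8J+4$ | $\le2^{-J}$ |

Every path gadget lies in the class $\mathcal P=\{(a,b)\in\mathbb N^2:b\in\{a,a+1\}\}$, which has DS dimension one.

**Lemma A.2 (Products).** DS dimension is additive over products of nonempty classes on disjoint input sets. A product of gadgets carries two priors that make it a gadget, with leak equal to the largest leak of a factor.

**Lemma A.3 (Two-point bound).** Consider a gadget on $n$ inputs with leak $\eta$. Let $D$ be uniform on these inputs and the dummy input. Suppose that $m<n\le k$ and $T\eta\le1/4$. Then every rule $\hat f$ learned from $T$ tasks of length $m$ satisfies

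$$\max_{\pi\in\{\pi^+,\pi^-\}}\mathbb E\,\mathcal E_k(\hat f,\pi)\ge\tfrac14(n+1)^{-k}.$$

### A.2 Proof of the Second Part of Theorem 3.1

Let $\mathcal H_d$ be $\mathcal P^d$ with a dummy input. It has DS dimension $d$ by Lemma A.2. Give probability $p$ to each of its other $2d$ inputs, and let $q_n$ be the probability that $n$ draws include all of them.

Use the priors of the product of $d$ path gadgets. If all $2d$ inputs appear, the two label distributions have disjoint supports. Otherwise, their total variation distance is at most $4/K$. Thus

$$q_n\le\Delta_n(\pi^+,\pi^-)\le q_n+4/K.$$

For fixed $n\ge2d$, we have $q_n=\frac{n!}{(n-2d)!}p^{2d}(1+O(p))$. Letting $K\to\infty$ and then $p\to0$ makes $\Delta_k/\Delta_m$ tend to $\binom k{2d}/\binom m{2d}$. ∎

### A.3 Proof of the Second Part of Theorem 3.2

We use the standard sampling bound for packing numbers. Put $\alpha=\varepsilon/k$, and suppose that $N$ functions in $\mathcal H$ pairwise disagree with probability greater than $\alpha$.

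Draw $n=d+\lfloor2\alpha^{-1}\log N\rfloor$ inputs. Since $\binom N2e^{-n\alpha}<1$, some draw distinguishes all $N$ functions. Lemma 4.1 then gives

$$N\le\binom ndK^d\le(enK/d)^d.$$

Hence $u=N^{1/d}$ satisfies $u\le eK(1+2\alpha^{-1}\log u)$, which implies $u\le C(K/\alpha)\log(K/\alpha)$.

Take a maximal such family. Map each $h$ to the first member that disagrees with it with probability at most $\alpha$. By a union bound over the $k$ inputs, this moves any prior by at most $\varepsilon$ in $\Delta_k$. The distributions on the family have an $\ell_1$-net of radius $\varepsilon$ and size at most $(3/\varepsilon)^N$. Take this net as the candidate list. ∎

### A.4 Proof of Theorem 3.3

Theorems 3.1 and 3.2 give $m^*\le2d$. The class $\mathcal H_d$ contains gadgets on $2d$ inputs with arbitrarily small leak. By Lemma A.3 and (1), it is not learnable from shorter tasks. Hence $m^*(\mathcal H_d)=2d$.

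Now suppose that $\mathcal H|_x$ contains a pseudo-cube $W$ of dimension $n\geq 1$. Length zero is clearly insufficient, so let $1\le m\le n/2$. Every line meeting $W$ contains at least two of its points. Consequently,

$$\sum_i\big(|W|-|W_{-i}|\big)\ge n|W|/2\ge m|W|.$$

By Lemma 4.2, the $m$-juntas do not span $\mathbb R^W$. Choose a nonzero $\sigma\in\mathbb R^W$ orthogonal to all of them. Its positive and negative parts have equal mass. Normalize them, and lift each point of $W$ to a function in $\mathcal H$.

With $D$ uniform on $x_1,\dots,x_n$, the resulting priors have $\Delta_m=0$ and $\Delta_n>0$. No number of tasks of length $m$ distinguishes them. Thus $m^*>n/2$, which proves both remaining claims. ∎

### A.5 Proof of Theorem 3.4

By (1), it is enough to prove the upper bounds for $\Delta_k$ and the lower bounds for excess risk at accuracy $2\varepsilon$.

*Upper bounds.* Theorem 3.2 with $M=2$ gives $T^*=O(\Lambda^2)$. We may discard examples from each task, so it suffices to bound $\Lambda$ at three lengths.

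For $m=2d$, Theorem 3.1 gives $\Lambda=\binom k{2d}$.

For $m=2d-1$, apply the finite-label form of Lemma 4.3 with $n=2d$. Taking expectations gives $\|P^{2d}_\sigma\|\le2d^2K\|P^{2d-1}_\sigma\|$. Hence we can take $\Lambda=2d^2K\binom k{2d}$.

For $m=d$, fix $x\in\mathcal X^{2d}$, and put $W=\mathcal H|_x$ and $N=K^{2d}\ge|W|$. By Lemma 4.1, $\mathbb R^W$ has a basis of indicators $\mathbf 1\{w_B=b\}$ with $|B|=d$. Their evaluation matrix has entries in $\{0,1\}$ and a nonzero integer determinant. By Cramer's rule, each entry of its inverse has absolute value at most $(N-1)!$. Therefore

$$\|\sigma^x\|\le N\cdot N!\sum_{|B|=d}\|(\sigma^x)_B\|.$$

Taking expectations shows that we can take $\Lambda=4^dN\cdot N!\binom k{2d}$.

*Lower bounds.* Apply Lemma A.3 to the following products. Each has DS dimension $d$ and at most $2d$ inputs besides the dummy input.

- The product of $d$ paths has $2d$ inputs and leak at most $16/K^2$.
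- Take $\lfloor d/2\rfloor$ telescopes with $J=\lfloor(K-4)/8\rfloor$, and one bit if $d$ is odd. This product has $\lfloor3d/2\rfloor$ inputs and leak at most $2^{-J}$.
- The product of $d$ bits has $d$ inputs and leak zero.

These give the last three rows of the table. ∎

### A.6 Proof of Theorem 3.5

*The class.* Let $R$ be the ring of formal power series over $\mathbb F_2$ in noncommuting variables $t_1,t_2,\dots$. Its elements are arbitrary sums of finite words. Multiplication is well defined because each word has finitely many factorizations.

Order words by length and then lexicographically. This is a well-ordering compatible with concatenation. The least word in a product of nonzero series is therefore the concatenation of their least words, so $R$ has no zero divisors.

Let $G$ be the multiplicative group of series with constant term one. Under coefficientwise convergence, it is a compact group homeomorphic to the Cantor set. We identify it with a subset of $[0,1]$.

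Let $\rho_i$ be the continuous homomorphism that sets $t_i=0$, and let $G_i=\rho_i(G)$. Define

$$h_g(i)=g\,\rho_i(g)^{-1},\qquad\mathcal H=\{h_g:g\in G\}.$$

The class is compact, being a continuous image of $G$. Since $\rho_i$ fixes $G_i$,

$$h_g(i)=h_{g'}(i)\quad\Longleftrightarrow\quad g^{-1}g'\in G_i.\tag{6}$$

*DS dimension.* By (6), the class contains distinct functions. Suppose that some restriction contains a pseudo-cube of dimension at least two. Fixing all but two coordinates gives a two-dimensional pseudo-cube on inputs $i\ne j$.

View its points as edges of a bipartite graph on labels. The graph is finite and has minimum degree at least two, so it contains a cycle. Choose representatives $g_0,\dots,g_{2r}=g_0$ for the successive edges of the cycle. By (6), the elements $a_l=g_{l-1}^{-1}g_l$ alternate between $G_i\setminus G_j$ and $G_j\setminus G_i$. Also, $a_1\cdots a_{2r}=1$.

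Put

$$c_l=\rho_i\rho_j(a_1\cdots a_l),\qquad b_l=c_{l-1}a_lc_l^{-1},$$

where $c_0=c_{2r}=1$. Since $c_l\in G_i\cap G_j$, the $b_l$ alternate in the same way as the $a_l$. They satisfy $\rho_i\rho_j(b_l)=1$ and $b_1\cdots b_{2r}=1$.

Thus $b_l=1+u_l$ with $u_l\ne0$. For one parity of $l$, every word of $u_l$ contains $t_j$ and avoids $t_i$. For the other parity, every word contains $t_i$ and avoids $t_j$.

Expand $\prod_l(1+u_l)$. In each word, erase all letters except $t_i$ and $t_j$, and count the maximal runs of equal letters. Words from $u_1\cdots u_{2r}$ have exactly $2r$ runs, while words from every other term have fewer. Since the product equals one, $u_1\cdots u_{2r}=0$. This is impossible in $R$, so the DS dimension is one.

*Part 1.* Let $\lambda$ be the Haar probability measure on $G$. Let $\chi_i(g)$ be the coefficient of $t_i$ in $g$. Each $\chi_i$ is a continuous homomorphism to the additive group $\mathbb F_2$, and $\chi_i(h_g(i))=\chi_i(g)$.

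Put $\chi=\chi_1+\dots+\chi_{m+1}$, and let $D$ be uniform on $[m+1]$. Take the two priors obtained by conditioning $\lambda$ on $\chi=0$ and on $\chi=1$.

A task of length $m$ misses some input $i\in[m+1]$. Right multiplication by $1+t_i$ exchanges the two conditional measures. By (6), it preserves the labels at all inputs other than $i$. Hence $\Delta_m=0$. A task containing all $m+1$ inputs determines $\chi$, so $\Delta_k\to1$.

*Part 2.* Fix the training inputs, the learner's random seed, and an unseen input $i$. Let $S\subset G$ be the Borel set of $g$ for which the learner predicts $h_g(i)$ correctly.

The subgroup $L_i=1+t_i\mathbb F_2[[t_i]]$ is infinite, lies in every $G_j$ with $j\ne i$, and meets $G_i$ only in the identity. By (6), for $a\in L_i\setminus\{1\}$, the targets $h_g$ and $h_{ga}$ give the same training sample but different labels at $i$. So $g$ and $ga$ cannot both lie in $S$.

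The translates $Sa$, $a\in L_i$, are therefore disjoint. There are infinitely many and they have equal measure, so $\lambda(S)=0$. Averaging over the inputs and the seed, the error under $\lambda$ is at least $1-n/N$. Some target has at least this expected error. ∎

## Appendix B: Proofs of Supporting Lemmas

**Proof of Lemma 4.1.** Suppose that a nonzero $\tau\in\mathbb R^W$ is orthogonal to all $d$-juntas. Choose an inclusion-minimal $B$ with $\tau_B\ne0$. Then $|B|>d$. By minimality, $\tau_B$ sums to zero on every line. Each point of its support therefore has a neighbor in every direction. This support is a pseudo-cube of dimension $|B|$ in a restriction of $W$, a contradiction. ∎

**Proof of Lemma 4.2.** Let $V\subset\mathbb R^W$ be the span of the $(r-1)$-juntas. Every $r$-junta lies in $\sum_{i,y}\mathbf 1\{w_i=y\}V$, so $\dim V\ge|W|/(nK)$.

Choose a basis of $V$ consisting of $(r-1)$-juntas, and extend it to a basis of $\mathbb R^W$ using $r$-juntas. For each basis function $f$, fix a set $B_f$ of coordinates that determines it, of size at most $r-1$ or $r$, respectively.

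The basis functions with $i\notin B_f$ are linearly independent functions on $W_{-i}$. There are at most $|W_{-i}|$ of them, so

$$|W|-|W_{-i}|\le\#\{f:i\in B_f\}.$$

Summing over $i$ gives at most $\sum_f|B_f|\le r|W|-\dim V$. ∎

**Proof of Lemma 4.3.** On every line $\ell$, the triangle inequality gives

$$\Big|\sum_{w\in\ell}\sigma(w)\Big|\ge2\max_{w\in\ell}|\sigma(w)|-\sum_{w\in\ell}|\sigma(w)|.$$

For $t>0$, let $W^t=\{w:|\sigma(w)|>t\}$, which is finite. A line meets $W^t$ exactly when its maximum exceeds $t$. Summing over the lines in direction $i$ therefore gives

$$\|\sigma_{-i}\|\ge2\int_0^\infty|W^t_{-i}|\,dt-\|\sigma\|.$$

Lemmas 4.1 and 4.2 give $\sum_i|W^t_{-i}|\ge(n-d)|W^t|$. Since $\int_0^\infty|W^t|\,dt=\|\sigma\|$, we obtain

$$\sum_i\|\sigma_{-i}\|\ge\big(2(n-d)-n\big)\|\sigma\|.$$

For $K$ labels, replace $d$ by $d-1/(nK)$ in this calculation. ∎

**Proof of Lemma 4.4.** The densities of the measures $P^m_\sigma$ form a linear subspace of $L^1(D^m\otimes\text{counting measure})$. By (2), the functional $P^m_\sigma\mapsto P^k_\sigma(A)$ is well defined on this subspace and has norm at most $\Lambda$. Extend it by the Hahn–Banach theorem. The underlying measure is $\sigma$-finite, so the extension is integration against a function bounded by $\Lambda$. ∎

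**Proof of Lemma A.1.** For the bit, take the point masses at $0$ and $1$.

*Path.* In a nonempty finite subset of $\mathcal P$, take a point maximizing $a+b$. If it is $(a,a)$, it has no neighbor in direction 2. If it is $(a,a+1)$, it has none in direction 1. Thus $\mathcal P$ has DS dimension one.

Draw $a\in[K-1]$ with probability $p_a=\min(a,K-a)^2/S_K$. The normalizer $S_K$ equals $K(K^2+2)/12$ for even $K$, and $K(K^2-1)/12$ for odd $K$. In both cases $S_K\ge K^3/16$.

Let $\pi^+$ and $\pi^-$ be the laws of $(a,a)$ and $(a,a+1)$. Input 2 is a pivot. With $p_0=p_K=0$, deleting input 1 leaves squared Hellinger distance

$$\sum_{b=1}^K\big(\sqrt{p_b}-\sqrt{p_{b-1}}\big)^2\le K/S_K\le16/K^2.$$

*Telescope.* The construction is modeled on the mapping telescope of a degree-two map. Define

$$F=\{(0,0),(0,1)\}\cup\{(j,r):j\ge1,\ r\in\mathbb Z_6\},\qquad z(j,r)=(-1)^r(-1/2)^j.$$

Call $j$ the *level* of $(j,r)$. We use three partitions of $F$.

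- $\Pi_0$ has the blocks $\{(j,r),(j+1,r+2),(j+1,r+4)\}$ for $j\ge0$ and $r\in\{0,1\}$.
- $\Pi_1$ has level zero as one block, and the blocks $\{(j,r),(j,r+1)\}$ for $j\ge1$ and even $r$.
- $\Pi_2$ is defined like $\Pi_1$, with odd $r$.

The function $z$ sums to zero on every block. Let $\Pi_c(f)$ denote the block of $\Pi_c$ containing $f$. The class consists of the triples

$$\big(v,\ (c,\Pi_c(f)),\ f\big),\qquad \operatorname{level}(f)\le J,\quad c\in\mathbb Z_3,\quad v\in\{c,c+1\}\subset\mathbb Z_3.$$

The three coordinates take $3$, $8J+4$ and $6J+2$ values. Renaming the labels in each coordinate therefore leaves $8J+4$ labels in total.

For fixed $f$, the six triples form a hexagon. Its sides are the intersections of the class with lines in directions 1 and 2, alternately. This gives a two-dimensional pseudo-cube.

Suppose that the class contains a three-dimensional pseudo-cube $W$, and let $F_W$ be its set of third coordinates. Moving in directions 1 and 2 shows that $W$ contains the whole hexagon of each $f\in F_W$. Moving in direction 3 then shows that, for every $f\in F_W$ and every $c$, the block $\Pi_c(f)$ contains another element of $F_W$.

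Let $j$ be the highest level in $F_W$. The partitions $\Pi_1$ and $\Pi_2$ force $F_W$ to contain all of level $j$. The block $\Pi_0((j,0))$ then forces an element of level $j+1$, a contradiction. So the DS dimension is two.

Give a triple the signed weight $\sigma=z(f)$ if $v=c+1$, and $\sigma=-z(f)$ if $v=c$. Every line in direction 1 or 2 that meets the class contains two points with opposite weights. Thus $\sigma_{-1}=\sigma_{-2}=0$.

A line sum in direction 3 is, up to sign, the sum of $z$ over the part of a block at levels at most $J$. It vanishes except for the two blocks of $\Pi_0$ joining levels $J$ and $J+1$. Each of these blocks gives two lines, so $\|\sigma_{-3}\|=4\cdot2^{-J}$.

The positive and negative parts of $\sigma$ have equal mass, which is at least six because of level zero. Normalize them to obtain $\pi^+$ and $\pi^-$. Input 1 is a pivot, and the leak is at most $4\cdot2^{-J}/6\le2^{-J}$. ∎

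**Proof of Lemma A.2.** A product of pseudo-cubes is a pseudo-cube. Conversely, take a pseudo-cube in a restriction of a product, and fix the coordinates outside one factor at attained values. What remains is a pseudo-cube in a restriction of that factor. This proves additivity.

To define $\pi^\pm$, draw one sign for each factor, uniformly subject to their product being $\pm$. Then sample the factors independently from the priors given by their signs. The labels determine all the signs, so the two supports are disjoint.

Delete an input from one factor. The other factors have the same joint law under $\pi^+$ and $\pi^-$, and they determine their own signs. Given them, the remaining factor has one sign under $\pi^+$ and the opposite sign under $\pi^-$. The squared Hellinger distance therefore equals that obtained by deleting the same input from this factor alone. The same conditioning shows that a pivot of any factor is a pivot of the product. ∎

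**Proof of Lemma A.3.** Consider one test input sequence that lists all non-pivot inputs, then the dummy input $k-n$ times, and finally the pivot. It has probability $c=(n+1)^{-k}$.

On this sequence, the first $k-1$ labels have the same law under both priors. Under each prior they determine the last label, and the two answers differ because the supports are disjoint. Conditional excess risks on other input sequences are nonnegative. Hence every rule $f$ satisfies

$$\mathcal E_k(f,\pi^+)+\mathcal E_k(f,\pi^-)\ge c.$$

Every training task misses one of the $n$ inputs, so $\mathsf H^2(P^m_{\pi^+},P^m_{\pi^-})\le\eta$. The two laws of the training data are therefore within total variation distance $\sqrt{T\eta}\le1/2$. Integrating the last display against their common part shows that the two expected excess risks sum to at least $c/2$. ∎
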